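# Sliding–Window Learning for Feedforward Neural Networks without Rank Conditions: Global Convergence and Robustness Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the sliding–window learning algorithm of Alessandri, Maggiore, and Sanguineti is analyzed without assuming that the weights are identifiable or that any Jacobian has full rank. For every analytic network, including overparameterized ones, and arbitrary bounded noise, we bound the distance of the estimates from the set of correct weights. The asymptotic bound vanishes with the noise and does not depend on the regularization parameter. When this parameter is below a fixed threshold, the bound holds from every initial guess. The mean output error is asymptotically at most the noise level times a factor tending to one, which is optimal.

## 1. Introduction

The training of a feedforward network can be treated as the estimation of a constant state from noisy measurements. Alessandri, Maggiore, and Sanguineti [1] (see also [2]) do so by minimizing a least–squares cost over a sliding window, regularized towards the previous estimate. Their main theorem bounds the weight error locally. It assumes bounded estimates, an injective window map with full–rank Jacobian, and two inequalities on the regularization parameter. Later moving–horizon theory gives robust stability under detectability [3], and convergence of parameter estimates when the data excite the parameters [4]. For ReLU networks, convergence has been obtained from local observability [5]. These identifiability conditions fail when a hidden unit is redundant. Related proximal methods dispense with them by keeping the cost fixed [6] or by imposing a tangential cone condition [7].

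In this paper, we keep the algorithm of [1] and require only that the data determine the *function* implemented by the network. Almost every window with more patterns than weights does so. The main tool is a Lyapunov function common to all windows and all values of the regularization parameter. We build it from the Lipschitz stratifications of Mostowski and Parusiński [8], which Lai and Song [9] have applied to subgradient sequences. Our use of ideals and resolution of singularities for non–identifiable models follows Watanabe [10]. The proofs are in the Appendix.

## 2. The learning algorithm

Let $\gamma(w,u)\in\mathbb R^p$ be the output of a network with weights $w\in\mathbb R^n$ and input $u\in\mathbb R^m$. The data are
$$y_t=\gamma(w^*,u_t)+\eta_t,\qquad w^*\in W,\quad u_t\in U,\quad t=0,1,\dots$$
The noise is arbitrary, except that $\eta^t\triangleq\operatorname{col}(\eta_{t-N},\dots,\eta_t)$ satisfies $|\eta^t|\le r$ for all $t\ge N$. Vector norms are Euclidean. Given $\mu>0$ and an initial guess $w_{N-1}\in W$, the algorithm selects any
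$$w_t\in\operatorname*{argmin}_{w\in W}\Big\{\mu|w-w_{t-1}|^2+\sum_{i=t-N}^t|y_i-\gamma(w,u_i)|^2\Big\},\qquad t\ge N.\tag{1}$$
Unconstrained estimates that remain in $W$, as assumed in [1], also satisfy (1). Define
$$g(w,u)\triangleq\gamma(w,u)-\gamma(w^*,u),\qquad h_t(w)\triangleq\operatorname{col}\big(g(w,u_{t-N}),\dots,g(w,u_t)\big),$$
$$E(w)\triangleq\max_{u\in U}|g(w,u)|,\qquad S\triangleq\{w\in W:E(w)=0\},\qquad D(w)\triangleq\operatorname{dist}(w,S).$$
The set $S$ of correct weights may have positive dimension and singular points.

**Assumption A′.** The map $\gamma$ is real analytic on $\mathbb R^n\times\mathbb R^m$. The set $W$ is compact and subanalytic (for instance, a ball or a polytope). The set $U$ is finite or is a compact box with nonempty interior.

**Assumption B′.** There is $\kappa>0$ such that $|h_t(w)|\ge\kappa E(w)$ for all $w\in W$ and $t\ge N$.

Assumption A′ covers hyperbolic tangent networks of any width and depth. The weight error that noise of size $r$ can conceal in a window is
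$$\omega(r)\triangleq\sup\{D(w):w\in W,\ |h_t(w)|\le r\text{ for some }t\}.$$

**Theorem 1.** *Let Assumptions A′ and B′ hold. There are $\rho\in(0,1)$ and $\beta,C>0$, depending only on $\gamma,W,U,w^*,N,\kappa$, with the following properties. Let $\mu>0$ be arbitrary, let $r\le\rho$, and suppose that*
$$\min\{1,\sqrt\mu\}\,D(w_{N-1})\le\rho.\tag{2}$$
*For $r>0$, put $\varepsilon\triangleq C/\log(1/r)$.*

*(i) For every $t>N$,*
$$D(w_t)+E(w_t)\le C\Big(r+\sqrt{\mu/(t-N)}\Big)^{\beta}.$$

*(ii) If $r=0$, then $w_t$ converges to a point of $S$.*

*(iii) If $r>0$, then*
$$\limsup_{t\to\infty}\frac1t\sum_{\tau=N}^t|h_\tau(w_\tau)|\le(1+\varepsilon)r.$$

*(iv) If $r>0$ and $S$ is finite, then*
$$\limsup_{t\to\infty}D(w_t)\le(1+\varepsilon)\,\omega\big((1+\varepsilon)r\big).$$

*In particular, if $\sqrt\mu\operatorname{diam}W\le\rho$, these conclusions hold for every initial guess in $W$.*

The assumptions of [1] imply ours. By compactness, an injective immersion satisfies $|h_t(w)|\ge c|w-w^*|$ on a polytope slightly larger than the convex set used there. This gives Assumption B′ for any box containing the inputs.

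To compare the bounds, let $\delta$ and $\Delta$ be the least and greatest singular values of the window Jacobians, and let $\bar k$ be their Lipschitz constant. The bound $\xi^-$ of [1] solves an equation that can be rearranged as
$$(\mu+\delta^2)^2(\delta^2\xi-\Delta r)=2\Delta\bar k(\mu\xi+\Delta r)^2.$$
Hence $\xi^-\ge\Delta r/\delta^2$. In the same situation, (iv) gives $(1+o(1))\,r/\delta$ as $r\to0$, which removes the condition number $\Delta/\delta$.

The rank condition of [1] fails for every window if two hidden units coincide or if the outgoing weights of a unit vanish. In contrast, Assumption B′ is generic for every $w^*$.

**Proposition 1.** *Let Assumption A′ hold with $U$ a box, fix $w^*\in W$, and let $N\ge n$. There is a compact null set $\mathcal N\subset U^{N+1}$ such that Assumption B′ holds whenever the input windows lie in a compact set disjoint from $\mathcal N$. In particular, it holds for almost every finite list of at least $N+1$ inputs, presented cyclically.*

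The dimension count behind this proposition follows Sontag [11]; see [12] for related work on stable sampling. The next theorem allows windows of any length, even a single pattern. For finite $U$, its hypothesis holds whenever every input occurs in every $T$ consecutive steps, in any order.

**Theorem 2.** *Let Assumption A′ hold, and suppose that, for some $T\ge1$ and $\kappa>0$,*
$$\sum_{\tau=t}^{t+T-1}|h_\tau(w)|\ge\kappa E(w)\qquad(w\in W,\ t\ge N).\tag{3}$$
*For every $\mu>0$, conclusions (i)–(iii) hold when $r\le\rho$ and $D(w_{N-1})\le\rho$. The constants may now also depend on $\mu$ and $T$.*

## 3. Examples and conclusions

As regards sharpness, take inputs of period $N+1$, so that $|h_t(w)|$ does not depend on $t$. If $|h_t(w')|\le r$, the noise $\eta_i=g(w',u_i)$ is admissible, and the algorithm started at $w'$ stays there. Thus the weight error $\omega(r)$ is attained. The output error $r$ is also attained, for small $r$, if $W$ is connected and $W\ne S$. Hence (iii) and (iv) are optimal up to the factors $1+\varepsilon$.

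As regards the exponent in (i), take $\gamma((a,b),u)=a\tanh(bu)$, $w^*=0$, $W=[-1,1]^2$, and $U=[-1,1]$. At $w'=(a,a)$ we have $D(w')=|a|$ and $E(w')\le a^2$. Therefore the weight error cannot in general be linear in $r$.

To conclude, the algorithm is convergent and robust without identifiable weights, locally for every $\mu$ and globally for small $\mu$. As in Theorem 1 of [1], each cost is minimized exactly. Unlike the constants there, our $\rho,\beta,C$ are not explicit, and we do not claim that $\beta$ is optimal.

## Appendix: proofs

The letters $c,C$ and the constants in $O(\cdot)$ may change from line to line. Until Section A.5 they depend only on the data listed in Theorem 1.

### A.1. Reduction to finitely many inputs

**Lemma 1.** *There is an analytic map $\varphi:\mathbb R^n\to\mathbb R^q$ with $cE\le|\varphi|\le CE$ on $W$. Near each point of $W$ we have $h_t=A_t\varphi$, where the matrix $A_t$ and its derivative at that point are bounded uniformly in the point and in $t$.*

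*Proof.* If $U$ is finite, stack the maps $g(\cdot,u)$, $u\in U$.

Otherwise, fix $w_0\in W$. The ring $\mathcal O$ of analytic germs at $w_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the components $g_i(\cdot,u)$, $u\in U$. Finitely many of them generate $I$.

For each $k$, the class of $g_i(\cdot,u)$ in the finite–dimensional space $\mathcal O/(I+\mathfrak m^k)$ is analytic in $u$. It vanishes on $U$, hence identically. Thus all Taylor coefficients of $g_i$ with respect to $u$, at any $u_0$, belong to $I+\mathfrak m^k$. By Krull's intersection theorem in the ring of germs at $(w_0,u_0)$, the germ of $g_i$ belongs to the ideal generated there by $I$.

Cover $W\times U$ by finitely many of the resulting neighborhoods, slightly shrunk, and stack all the chosen generators into $\varphi$. On each neighborhood $g=A(w,u)\varphi(w)$, with $A$ analytic and bounded together with its derivative. This gives the factorization and $E\le C|\varphi|$. The reverse bound holds because the components of $\varphi$ are samples of $g$. □

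Łojasiewicz's inequality [13] now provides $\theta>0$ such that
$$D(w)\le C|\varphi(w)|^\theta\qquad(w\in W).\tag{4}$$
Also $|\varphi|\le CD$ on $W$, by Lipschitz continuity.

*Proof of Proposition 1.* We may assume $W\neq S$. The closure $Z$ of
$$\{(w,\varphi(w)/|\varphi(w)|):w\in W\setminus S\}$$
is compact and subanalytic, of dimension at most $n$. On $Z\times U$ put $F(w,\psi,u)=A(w,u)\psi$. This is a limit of quotients $g(w_k,u)/|\varphi(w_k)|$, so it does not depend on the local choice of $A$. It is continuous, subanalytic, and analytic in $u$, and $\max_u|F|\ge c$. For fixed $(w,\psi)$, its zero set in $U$ therefore has dimension at most $m-1$.

The tuples $(w,\psi,u_0,\dots,u_N)$ with $F(w,\psi,u_i)=0$ for all $i$ thus form a compact subanalytic set of dimension at most
$$n+(N+1)(m-1)<(N+1)m.$$
Let $\mathcal N$ be its projection to $U^{N+1}$. Outside $\mathcal N$, the continuous function $\min_Z\sum_i|F(w,\psi,u_i)|^2$ is positive. This proves the claim. □

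### A.2. Geometric preliminaries

Put $M=n+q$ and identify $w$ with $(w,0)\in\mathbb R^M$. Let $B$ be a closed ball containing
$$Z_0=W\times\{0\},\qquad Z_1=\{(w,\varphi(w)):w\in W\}.$$
We use four published results.

**Lipschitz stratification** [8]. There are closed subanalytic sets
$$\emptyset=X^{-1}\ne X^0\subset X^1\subset\dots\subset X^M=B$$
such that each $Y^j=X^j\setminus X^{j-1}$ is empty or a $j$–dimensional submanifold. Its connected components are called strata, and $Z_0,Z_1$ are unions of strata. If $j\ge1$ and $X^{j-1}\subset K\subset X^j$, every Lipschitz vector field on $K$ tangent to the strata extends to such a field on $B$, with Lipschitz constant multiplied by at most $C$.

Write $T_z$ for the tangent space of the stratum through $z$, and $P_z$ for the orthogonal projection onto it. Put $P_z^\perp=I-P_z$ and $d_j(z)=\operatorname{dist}(z,X^j)$. A *tangent field* satisfies $b(z)\in T_z$ for all $z\in B$; in particular, it vanishes on $X^0$. Taking $K=X^{j-1}\cup\{z\}$ shows that, for $z\in Y^j$, $j\ge1$, and $v\in T_z$, there is a tangent field with
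$$b(z)=v,\qquad\operatorname{Lip}b\le C|v|/d_{j-1}(z).\tag{5}$$
For $z,z'\in Y^j$, whose tangent spaces have equal dimension, it follows that
$$\|P_z^\perp P_{z'}\|=\|P_{z'}^\perp P_z\|\le C|z-z'|/d_{j-1}(z).\tag{6}$$

**Kurdyka's decomposition** [14]. Each $Y^j$ is a finite union of *pieces* $\Gamma$ such that any $z,z'\in\Gamma$ are joined in $\Gamma$ by an arc of length at most $C|z-z'|$. For $j=0$ the pieces are points. For $j\ge1$, integrating (6) along the arc gives
$$|P_z^\perp(z'-z)|\le C|z-z'|^2/d_{j-1}(z)\qquad(z,z'\in\Gamma).\tag{7}$$

**Uniformization and resolution** [13, Theorem 0.1 and Section 4]. A compact subanalytic set is the image of a compact analytic manifold under an analytic map $\pi$. Given finitely many analytic functions on the ambient space, $\pi$ can be chosen so that, in suitable local coordinates, each pullback is zero or a monomial times a nonvanishing function.

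**Whitney's extension theorem** [15, Chapter VI]. Suppose that a vector field $\nu$ on a subset of $B$ satisfies
$$|\nu(z)|\le L,\qquad|\nu(z)-\nu(z')|\le L|z-z'|,\qquad|\langle\nu(z),z'-z\rangle|\le L|z-z'|^2.$$
Then some $C^1$ function $f$ on $\mathbb R^M$ has $f=0$ and $\nabla f=\nu$ on that subset, and $\operatorname{Lip}\nabla f\le CL$.

For a vector $x$, define $\lambda(x)=x\log(1/|x|)$, with $\lambda(0)=0$.

**Lemma 2.** *For any $z_1,\dots,z_k\in B$, with $k\le2M+3$, there are $v_i\in T_{z_i}$ such that*
$$|v_i-v_l-\lambda(z_i-z_l)|\le C|z_i-z_l|\qquad\text{for all }i,l.\tag{8}$$

*Proof.* The tuple belongs to one of finitely many products $Y$ of the manifolds $Y^j$. Uniformize $\overline Y$ by a map $\pi$ that resolves the functions $|z_i-z_l|^2$.

In local coordinates $x$, let $f=(z_i-z_l)\circ\pi$. Unless $f\equiv0$, the function $|f|^2$ is an even monomial $x^{2\alpha}$ times a nonvanishing function. Each component of $f$ is then $O(|x^\alpha|)$, hence divisible by $x^\alpha$. So $f=x^\alpha\tilde f$, with $\tilde f$ analytic and nowhere zero. The locally bounded field
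$$\xi=\sum_a x_a\log(1/|x_a|)\,\partial_a$$
satisfies $\xi f=\lambda(f)+O(|f|)$. Finitely many relatively compact charts suffice, so the constant is uniform.

Choose a preimage $x$ of the tuple and set $(v_1,\dots,v_k)=\pi'(x)\xi(x)$. Since $Y$ is open in $\overline Y$, the map $\pi$ sends a neighborhood of $x$ into $Y$. Hence $v_i\in T_{z_i}$. □

### A.3. The Lyapunov function

For $s\in Y^j$, put $\Lambda(s)=1$ if $j=0$, and
$$\Lambda(s)=1+\log\frac1{\min\{1,d_{j-1}(s)\}}\qquad\text{if }j\ge1.$$

**Lemma 3.** *Let $s\in B$ and $\Lambda=\Lambda(s)$. There is a $C^1$ function $\Phi_s$ whose gradient $V$ is a tangent field, with $\Phi_s(s)=0$ and $V(s)=0$, such that for all $z,z'\in B$*
$$V(z')-V(z)=\lambda(z'-z)+b(z)+O(\Lambda|z'-z|).\tag{9}$$
*Here $b$ is a tangent field, depending on $z,z'$, with $b(s)=0$ and $\operatorname{Lip}b\le C$. The constants do not depend on $s$.*

Note that $b(z)$ can be replaced by $b(z')$ in (9). Taking $z=s$ and integrating along a segment gives
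$$\Phi_s(z)=\tfrac12|z-s|^2\Big(\log\frac1{|z-s|}+O(\Lambda)\Big).\tag{10}$$

*Proof.* **Step 1: making $s$ a stratum.** If $s\in X^0$, this step is unnecessary. Otherwise, add $s$ to every $X^i$, $i\ge0$, set $T_s=\{0\}$, and make $\{s\}$ a separate piece. Properties (6) and (7) persist, since the distances $d_i$ can only decrease. So does (5): multiply the field by $(1-|\cdot-z|/d')_+$, where $d'$ is the new value of $d_{j-1}(z)$.

We claim that (8) persists for up to $M+2$ points, with constant $C\Lambda$. To prove this, work in the original stratification. Let $s\in Y^j$ and $d=\min\{1,d_{j-1}(s)\}$. Put $s_j=s$, and let $s_{i-1}$ be a point of $X^{i-1}$ nearest to $s_i$. Append $s_0,\dots,s_j$ to the given tuple and apply Lemma 2. Denote the vectors at the appended points by $\bar v_i$.

We construct tangent fields $b_i$ such that
$$\operatorname{Lip}b_i\le C\Lambda,\qquad|\bar v_i-b_i(s_i)|\le C\Lambda d,$$
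starting from $b_0=0$. With $\delta_i=|s_i-s_{i-1}|$, inequality (8) and the induction hypothesis give
$$|\bar v_i-b_{i-1}(s_i)|\le C\Lambda\max\{\delta_i,d\}.$$
If $\delta_i<d$, keep $b_i=b_{i-1}$. Otherwise, add a field given by (5) to obtain $b_i(s_i)=\bar v_i$. The second case occurs at $i=j$. Replacing each $v_l$ by $v_l-b_j(z_l)$ makes the vector at $s$ zero and proves the claim.

The rest of this proof uses the enlarged stratification.

**Step 2: a gradient satisfying (9).** For each scale $\ell\in\{1,e^{-1},e^{-2},\dots\}$, take a smooth partition of unity $\{\chi_a\}$ on $B$. Choose it supported in balls $B(a,\ell)$ that meet $B$ and have bounded overlap, with derivatives of order $i\le3$ of size $O(\ell^{-i})$. Choose $p_a\in B\cap B(a,2\ell)$ in a stratum of least possible dimension. Define
$$\Psi_\ell(z)=\tfrac12\sum_a\chi_a(z)\,|P_{p_a}^\perp(z-p_a)|^2,\qquad\Psi=\sum_\ell\Psi_\ell.$$
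The derivatives of $\Psi_\ell$ of order $i\le3$ are $O(\ell^{2-i})$. Thus $\Psi$ is $C^1$ with bounded gradient.

Fix $z,z'$ and put $\delta=|z'-z|$. If $\delta=0$ or $\delta\ge1$, then $\nabla\Psi$ satisfies (9) with $b=0$. Otherwise, Taylor's formula for $\ell\ge\delta$ and the gradient bound for $\ell<\delta$ give
$$\nabla\Psi(z')-\nabla\Psi(z)=\sum_{\ell\ge\delta}\nabla^2\Psi_\ell(z)(z'-z)+O(\delta).\tag{11}$$
Only indices with $z\in B(a,\ell)$ contribute. For these, $|z-p_a|\le3\ell$, and
$$\nabla^2\Psi_\ell(z)=I-\sum_a\chi_a(z)P_{p_a}+O\Big(\max_a\frac{|P_{p_a}^\perp(z-p_a)|}{\ell}\Big).\tag{12}$$
The identity terms contribute $\lambda(z'-z)+O(\delta)$ to (11). To control the other terms, put
$$\epsilon_\ell=\sum_{0\le i\le M:\ d_i(z)\ge\ell}\frac{\ell}{d_i(z)}+\sum_{\Gamma:\ \operatorname{dist}(z,\Gamma)\le3\ell}\frac{\operatorname{dist}(z,\Gamma)}{\ell}.$$
Summing a bounded number of geometric series gives $\sum_\ell\epsilon_\ell\le C$.

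A bounded number of scales satisfy $\ell\le d_i(z)\le6\ell$ for some $i$. They contribute $O(\delta)$. Consider any other scale $\ell\geq\delta$, and let $p_a\in\Gamma\subset Y^j$.

If $j\ge1$, minimality of $j$ gives $d_{j-1}(z)\ge\ell$. Hence $d_{j-1}(z)>6\ell$ and $d_{j-1}(p_a)\ge d_{j-1}(z)/2$. Apply (7) to $p_a$ and points of $\Gamma$ almost nearest to $z$. This yields
$$|P_{p_a}^\perp(z-p_a)|\le\operatorname{dist}(z,\Gamma)+C\ell^2/d_{j-1}(z)\le C\ell\epsilon_\ell.$$
By (5), there is a tangent field $b_{\ell,a}$ such that
$$P_{p_a}(z'-z)=b_{\ell,a}(p_a)=b_{\ell,a}(z)+O(\epsilon_\ell\delta),\qquad\operatorname{Lip}b_{\ell,a}\le C\epsilon_\ell\delta/\ell\le C\epsilon_\ell.$$
If $j=0$, then $\Gamma=\{p_a\}$, and the same final bounds hold with $b_{\ell,a}=0$.

Thus $\nabla\Psi$ satisfies (9) with $b=-\sum_{\ell,a}\chi_a(z)b_{\ell,a}$, the sum being over these other scales.

**Step 3: making the gradient tangent.** We add to $\Psi$ a bounded number of functions with $C\Lambda$–Lipschitz gradients. Each addition preserves (9). Let $V$ denote the current gradient.

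First use fixed bump functions to make $V$ vanish on the original finite set $X^0$. Then (9) bounds $|V(s)|$ by $C\Lambda$ times the distance from $s$ to that set. Whitney's theorem therefore lets us make $V(s)=0$ as well.

Now let $j\ge1$, and suppose that $V$ is tangent on a set $K$ consisting of $X^{j-1}$ and some pieces of $Y^j$. Put $\nu(z)=P_z^\perp V(z)$. We claim that
$$|\nu(z)|\le C\Lambda d_{j-1}(z),\qquad|\nu(z')-\nu(z)|\le C\Lambda|z'-z|\qquad(z,z'\in X^j).\tag{13}$$

Take $z,z'\in Y^j$. Put $z_j=z$, and let $z_{i-1}$ be a point of $X^{i-1}$ nearest to $z_i$. Step 1 supplies vectors $v_0,\dots,v_j,v'$ for the tuple $z_0,\dots,z_j,z'$. We show by induction that there are tangent fields $b_i$ with
$$P_{z_i}V(z_i)=v_i+b_i(z_i),\qquad\operatorname{Lip}b_i\le C\Lambda.$$
Take $b_0=0$. If $z_i=z_{i-1}$, keep the same field. Otherwise $z_i\in Y^i$. Since $V(z_{i-1})$ is tangent, (8) and (9) give
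$$V(z_i)=v_i+(b_{i-1}+b)(z_i)+O(\Lambda d_{i-1}(z_i)).$$
By (5), the tangential part of the remainder can be absorbed into $b_i$. At $i=j$, the normal part gives the first bound in (13).

Applying (8) and (9) once more,
$$V(z')=\nu(z)+v'+(b_j+b)(z')+O(\Lambda|z'-z|).$$
Hence $\nu(z')=P_{z'}^\perp\nu(z)+O(\Lambda|z'-z|)$. By (6) and the first bound, $|P_{z'}\nu(z)|\le C\Lambda|z'-z|$. This proves the second bound on $Y^j$. If either point lies in $X^{j-1}$, where $\nu=0$, the second bound follows from the first.

Let $\Gamma$ be the next piece of $Y^j$. On $K\cup\Gamma$ we have
$$|\langle\nu(z),z'-z\rangle|\le C\Lambda|z'-z|^2.$$
If either point is in $K$, this follows from $\nu|_K=0$ and (13). If both are in $\Gamma$, it follows from (7) and the first bound in (13). Subtracting the function given by Whitney's theorem makes the gradient tangent on $K\cup\Gamma$.

Treat all pieces in order of dimension, and finally subtract the value at $s$. □

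### A.4. Proof of Theorem 1

Write
$$x_t=|h_t(w_t)|,\qquad e_t=h_t(w_t)-\eta^t,\qquad\sigma_t=w_{t-1}-w_t,\qquad\varphi_t=\varphi(w_t).$$
In (1), compare $w_t$ with a point of $S$ nearest to $w_{t-1}$, and with $w_{t-1}$ itself. This gives
$$\mu|\sigma_t|^2+|e_t|^2\le\min\big\{\mu D(w_{t-1})^2+r^2,\ (|h_t(w_{t-1})|+r)^2\big\}.\tag{14}$$
The next lemma does not use Assumption B′.

**Lemma 4.** *For a suitable $C$, put*
$$G_t=\log(1/|\varphi_t|)\,\langle h_t(w_t),e_t\rangle-C\Lambda|\varphi_t||e_t|,$$
*with $G_t=0$ if $\varphi_t=0$. Then $\mu\langle V(w_t),\sigma_t\rangle\ge G_t$, and*
$$\mu\big(\Phi_s(w_{t-1})-\Phi_s(w_t)\big)\ge G_t+\frac\mu2|\sigma_t|^2\Big(\log\frac1{|\sigma_t|}-C\Lambda\Big).\tag{15}$$

*Proof.* Let $z=(w_t,0)$ and $z'=(w_t,\varphi_t)$. Since $Z_0$ and $Z_1$ are unions of strata, $T_z\subset\mathbb R^n\times\{0\}$, and the linear map
$$(v^1,v^2)\mapsto v^2-\varphi'(w_t)v^1$$
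annihilates $T_{z'}$. Apply this map to $b(z')-b(z)$, for a tangent field with $\operatorname{Lip}b\le C$, and to (9) written with $b(z')$. We obtain
$$\varphi'(w_t)b(z)=O(|\varphi_t|),\qquad\varphi'(w_t)V(z)=\lambda(\varphi_t)+O(\Lambda|\varphi_t|).$$
Since $|b|\le C$ and $|V|\le C\Lambda$, Lemma 1 gives
$$h_t'(w_t)b(z)=O(|\varphi_t|),\qquad h_t'(w_t)V(z)=\log(1/|\varphi_t|)\,h_t(w_t)+O(\Lambda|\varphi_t|).$$

The point $w_t$ minimizes the cost on its stratum, so
$$\mu\langle v,\sigma_t\rangle=\langle h_t'(w_t)v,e_t\rangle\qquad(v\in T_z).$$
This proves the first assertion, and also $\mu|\langle b(z),\sigma_t\rangle|\le C|\varphi_t||e_t|$. By (9), after enlarging the constant in $G_t$,
$$\mu\langle V(w_t+\tau\sigma_t),\sigma_t\rangle\ge G_t+\mu\tau|\sigma_t|^2\big(\log(1/|\sigma_t|)-C\Lambda\big)\qquad(0<\tau\le1).$$
Integration over $\tau$ gives (15). □

Under Assumption B′, $c|\varphi_t|\le x_t\le C|\varphi_t|$. Moreover,
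$$\langle h_t(w_t),e_t\rangle\ge x_t(x_t-r),\qquad|e_t|\le x_t+r,\qquad x_t^2+r^2\le2x_t(x_t-r)+2r^2.$$
Thus, for $x_t\le1$ and a fixed $C_0$,
$$G_t\ge x_t(x_t-r)\big(\log(1/x_t)-C_0\Lambda\big)-C_0\Lambda r^2.\tag{16}$$

**Lemma 5.** *There are $\alpha,\delta_0>0$ with the following property. Suppose that $0<\delta\le\delta_0$, that $D(w_{t_0})\le\delta$, and that $x_t\ge2r$ for $t_0<t\le t_1$. Then*
$$|w_{t_1}-w_{t_0}|\le C\delta^\alpha,\qquad\sum_{t=t_0+1}^{t_1}x_t^2\le\mu.$$

*Proof.* We first choose the center $s$. Fix a large constant $C_1$, and put $R_M=4\delta$ and $R_{j-1}=R_j^{1/(2C_1)}$. Let $j\ge0$ be the least index with $d_j(w_{t_0})\le R_j/4$. Let $s\in X^j$ be nearest to $w_{t_0}$, and put $R=R_j$.

If $j\ge1$ and $\delta_0$ is small, then
$$d_{j-1}(s)\ge(R_{j-1}-R_j)/4\ge R_{j-1}/8.$$
Hence $s\in Y^j$ and $e^{-C_1\Lambda(s)}\ge(8e)^{-C_1}\sqrt R$. For small $\delta_0$ we therefore have, also when $j=0$,
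$$R\le e^{-C_1\Lambda(s)},\qquad|w_{t_0}-s|\le R/4,\qquad\operatorname{dist}(s,S)\le R,\qquad R\le C\delta^\alpha,$$
where $\alpha=(2C_1)^{-M}$.

Put $f(x)=x^2\log(1/x)$. For large $C_1$, (10) gives
$$\tfrac13f(|z-s|)\le\Phi_s(z)\le\tfrac23f(|z-s|)\qquad(|z-s|\le3R).\tag{17}$$

Suppose inductively that $|w_{t-1}-s|\le R$ and $\Phi_s(w_{t-1})\le\Phi_s(w_{t_0})$. Since $|e_t|\ge r$, (14) gives $|\sigma_t|\le D(w_{t-1})\le2R$. Hence $|w_t-s|\le3R$ and $x_t\le CR$. For large $C_1$, (15) and (16) now give
$$\mu\big(\Phi_s(w_{t-1})-\Phi_s(w_t)\big)\ge x_t^2.$$
By (17), $f(|w_t-s|)\le2f(R/4)\le f(R)$. Since $f$ increases on $[0,3R]$, we get $|w_t-s|\le R$, which completes the induction and proves the first bound. Summing the decreases proves the second, because $0\le\Phi_s\le1$ on this ball. □

*Proof of (i) and (ii).* By (2) and (14), $x_N\le C\rho$. By (4), $D(w_N)\le\delta_0$ if $\rho$ is small.

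Fix $t>N$ and put $\vartheta=2r+\sqrt{\mu/(t-N)}$. Some $\tau\in(N,t]$ has $x_\tau\le\vartheta$, since otherwise the bound on the sum in Lemma 5 would fail. Take the last such $\tau$. Then $D(w_\tau)\le C\vartheta^\theta$. If $\vartheta$ is below a fixed threshold, Lemma 5 applied from $\tau$ gives $D(w_t)\le C\vartheta^{\alpha\theta}$. Above that threshold, the same bound holds because $W$ is bounded. Since $E\le CD$, this proves (i) with $\beta=\alpha\theta$.

If $r=0$, every step satisfies $x_t\ge2r$, and $D(w_t)\to0$. Lemma 5 shows that $(w_t)$ is a Cauchy sequence. This proves (ii).

*Proof of (iii).* Fix $s\in X^0$ and write $\Phi=\Phi_s$, so that $\Lambda=1$. By (i), for all large $t$, the quantities $D(w_{t-1})$, $D(w_t)$, and $x_t$ are at most $Cr^\beta$. The function $x(\log(1/x)-C_0)$ increases near zero. For small $\rho$, (16) therefore yields
$$G_t\ge r\big(\log(1/r)-C_0\big)(x_t-r)-C_0r^2.\tag{18}$$

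The last term of (15) can be negative only if $|\sigma_t|\ge c$. In that case $|\sigma_t|\ge2D(w_{t-1})$, and (14) gives $\mu|\sigma_t|^2\le4r^2/3$. Thus this term is always at least $-Cr^2$, and
$$\mu\big(\Phi(w_{t-1})-\Phi(w_t)\big)\ge r\big(\log(1/r)-C_0\big)(x_t-r)-Cr^2.$$
Averaging over $t$ proves (iii), since $\Phi$ is bounded.

*Proof of (iv).* The finite set $S=Z_0\cap Z_1$ is a union of strata, so $S\subset X^0$. For $w$ near $S$, let $s(w)$ be the nearest point of $S$, and put $\widehat\Phi(w)=\Phi(w)-\Phi(s(w))$. Tangent fields vanish on $S$, so (9) gives
$$\widehat\Phi(w)=\tfrac12D(w)^2\big(\log(1/D(w))+O(1)\big).\tag{19}$$

Let $r'=r(1+C_2/\log(1/r))$, with $C_2$ large. Consider a large $t$ with $x_t\ge r'$. By (18), $G_t\ge r^2$.

If $s(w_t)\ne s(w_{t-1})$, then $|\sigma_t|\ge c$, and (14) gives $\mu\le Cr^2$. Since $V$ is continuous and vanishes on $S$, for small $\rho$ we obtain
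$$\mu\langle V(w_t),\sigma_t\rangle\le Cr^2|V(w_t)|<r^2,$$
contradicting Lemma 4. So the two nearest points agree, $\sigma_t$ is small, and (15) shows that $\widehat\Phi$ decreases by at least $r^2/\mu$.

It follows that $x_t<r'$ infinitely often. At these times $D(w_t)\le y\triangleq\omega(r')$, and at all other large times $\widehat\Phi$ decreases. If $y=0$, (19) gives $D(w_t)=0$ eventually. Otherwise it gives, eventually,
$$D(w_t)^2\big(\log(1/D(w_t))-C\big)\le y^2\big(\log(1/y)+C\big).$$
The left side increases with $D(w_t)$ near zero, so $D(w_t)\le y(1+C/\log(1/y))$. By (4), $y\le Cr^\theta$, which proves (iv). □

### A.5. Proof of Theorem 2

Constants may now depend on $\mu$ and $T$. Divide the steps into consecutive blocks of length $T$. Consider a block leading from $w^-$ to $w^+$, and put
$$a=|\varphi(w^-)|,\qquad\zeta=a+r,\qquad Q=\sum_t\Big((x_t-r)^2+\frac\mu2|\sigma_t|^2\Big),$$
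where sums run over the block. If $\zeta=0$, the estimates do not move, so assume $\zeta>0$.

By (14) and induction over the block, $|\varphi_t|$, $x_t$, $|e_t|$, and $|\sigma_t|$ are at most $C\zeta$. By (3) at $w^-$ and Lipschitz continuity, $a\le C\sum_t(x_t+|\sigma_t|)$. Hence
$$\zeta^2\le C(Q+r^2).\tag{20}$$

The function $x\log x$ is bounded on $(0,C]$, so replacing both logarithms in (15) by $\log(1/\zeta)$ costs $O(\zeta^2)$. For $\zeta<1$, summation gives
$$\mu\big(\Phi_s(w^-)-\Phi_s(w^+)\big)\ge\log(1/\zeta)\Big(Q+r\sum_t(x_t-r)\Big)-C\Lambda\zeta^2.\tag{21}$$
Call the block *active* if $a\ge C_3r$, with $C_3$ large. By (20) and (21), an active block with $\zeta\le e^{-C\Lambda}$ satisfies
$$\mu\big(\Phi_s(w^-)-\Phi_s(w^+)\big)\ge c\,\zeta^2\log(1/\zeta)\ge\mu a^2,\tag{22}$$
where $c$ does not depend on $C_3$.

Consider a run of active blocks starting within $\delta\le\delta_0$ of $S$, and choose $s,R$ as in Lemma 5. An active block starting within $R$ of $s$ has $\zeta\le CR$ and remains within $CR$ of $s$. For large $C_1$, (17) holds on this larger ball and (22) applies. The induction in Lemma 5 then puts every block endpoint within $R$ of $s$. Thus the run has diameter at most $C\delta^\alpha$, and its values of $a^2$ sum to at most one.

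Consequently, one of the first $k$ blocks has $a\le C_3r+k^{-1/2}$. Throughout the last such block, $|\varphi_t|\le C(r+k^{-1/2})$, and the following blocks up to the $k$th are active. Inequality (4) and the diameter bound give (i), as before. If $r=0$, all blocks are active, and the diameter bound gives (ii).

For (iii), take $s\in X^0$. By (i), all late blocks have $\zeta\le Cr^\beta$. We claim that they satisfy
$$\mu\big(\Phi_s(w^-)-\Phi_s(w^+)\big)\ge r\log(1/r)\sum_t(x_t-r)-Cr^2.$$
For an inactive block, $r\le\zeta\le(C_3+1)r$, and the claim follows from (21). For an active block and small $\rho$,
$$\sum_tx_t\le C\zeta,\qquad\zeta\log(1/\zeta)\ge\tfrac12C_3\,r\log(1/r),$$
so the claim follows from (22) when $C_3$ is large. Averaging over the blocks proves (iii). □
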